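\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hS}{\widehat\Sigma}

\title{A Gaussian Approximation to the Ridge Regression Estimator\\ with Many Covariates and Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Berry--Esseen bound for linear contrasts of the ridge estimator with $n$ observations and $k$ covariates. The data may be heteroskedastic, nonstationary and nonlinearly dependent over time. No model is assumed for the conditional mean or for the joint law of the covariates, and the coefficients need not be local to the shrinkage target. For a fixed penalty, a nondegenerate contrast, light tails and geometrically decaying dependence, the error is $n^{-1/2}+\sqrt{k}/n$ up to logarithms. The second term is absent for independent data. Under serial dependence it cannot be improved, and at $k\asymp n^2$ the limit can have a Poisson component. We also show that the sandwich variance is valid for $k\le n^{1-\delta}$ and the usual bias formula for $k\le n^{1/2-\delta}$. The exponents $2$, $1$ and $1/2$ are all sharp.
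\end{abstract}

\section{Introduction}

Consider a sample $\{(y_t,x_t)\}_{t=1}^n$ with $y_t\in\R$ and $x_t\in\R^k$. Stack it into $y\in\R^n$ and $X\in\R^{n\times k}$, and put $\hS=X^\top X/n$. This paper studies the law of the ridge estimator
\begin{equation}\label{ridge}
\hb_\lambda=(\hS+\lambda I)^{-1}(X^\top y/n+\lambda\beta_0),
\end{equation}
where $\lambda>0$ is the penalty per observation and $\beta_0$ is the shrinkage target.

For the model $y_t=x_t^\top\beta+\epsilon_t$, Theorem 1 of Montiel Olea, Strong, Velez, Xu and Yu (2026), henceforth MSVXY, approximates the law of $\sqrt n(\hb_\lambda-\beta)$ by
\begin{equation}\label{simple}
\mathcal N\Big(-\lambda(\Sigma+\lambda I)^{-1}\sqrt n(\beta-\beta_0),\ (\Sigma+\lambda I)^{-1}\Omega(\Sigma+\lambda I)^{-1}\Big).
\end{equation}
Here $\Sigma$ is the second-moment matrix of $x_t$ and $\Omega$ is the long-run variance of $x_t\epsilon_t$. Their theorem permits heteroskedasticity, autocorrelation and a nonlinear conditional mean. It requires that $k$ be fixed and that $\sqrt n(\beta-\beta_0)$ converge, and they leave the high-dimensional case open.

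Formula \eqref{simple} specifies a shape, a variance and a mean. We drop both requirements and find how fast $k$ can grow before each of the three fails. In this summary $\lambda$ is fixed, $a$ is a unit vector, $n\Var(a^\top\hb_\lambda)$ is bounded away from zero, and logarithmic factors are ignored.

The first result (Theorem \ref{thm1}) concerns the shape. The Kolmogorov distance between $a^\top\hb_\lambda$ and the Gaussian law with the same mean and variance is at most of order
\begin{equation}\label{rate}
\frac1{\sqrt n}+\frac{\sqrt k}{n}.
\end{equation}
Thus the classical rate holds throughout the range $k=O(n)$, and asymptotic normality holds for $k\le n^{2-\delta}$. With independent observations the second term disappears and $k$ is unrestricted.

The second result (Theorem \ref{thm2}) concerns the two moments. The variance has the sandwich form for $k\le n^{1-\delta}$, provided $\Omega$ is computed from the residuals of the population ridge fit. The mean in \eqref{simple} is correct for $k\le n^{1/2-\delta}$. With local coefficients and strictly exogenous covariates, \eqref{simple} holds as written for $k\le n^{1-\delta}$.

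The third result (Theorem \ref{thm3}) shows that none of these exponents can be raised and that the term $\sqrt k/n$ is attained. The main example is stationary and $1$-dependent, with $\beta=\beta_0$ and with $\Sigma$ and $\Omega$ both equal to $2I+o(1)$. At $k=n^2+1$, one centered ridge coefficient converges at rate $\sqrt n$ to a linear combination of a Gaussian and a Poisson variable.

\medskip
{\scshape Related Literature:}
The fixed-$k$ theory goes back to Knight and Fu (2000). For $k\asymp n$, the distributional results that we know of rest on a model for the design. Bellec and Zhang (2023) use independent Gaussian rows. Han and Xu (2023) and Lam, D\"ornemann and Dette (2026) use independent rows that are linear images of vectors with independent entries, together with independent homoskedastic errors. Li and Sur (2023) use right-rotationally invariant designs.

The closest work with serial dependence is Lahiry and Tieplova (2026). They prove a central limit theorem for debiased ridge coordinates when $k\asymp n$, the columns of $X$ are independent Gaussian series, and the errors are i.i.d.\ Gaussian and independent of $X$. Atanasov, Zavatone-Veth and Pehlevan (2024) and Moniri and Hassani (2024) compute the risk under separable dependence. Within their models, these papers provide explicit limiting formulas, and several provide variance estimators. We provide neither when $k\gtrsim n$. What Theorem \ref{thm1} adds is normality without such a model, an essentially optimal rate, and the exact exponent of $k$ at which normality ends.

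The $\sqrt n$ barrier for the bias is familiar from misspecified least squares; see Chang, Kuchibhotla and Rinaldo (2023). So is the failure of the classical variance at $k\asymp n$; see Dobriban and Wager (2018). Parts (1) and (2) of Theorem \ref{thm3} only record these known effects in our setting. We have not found the $n^2$ threshold in earlier work.

The proofs adapt several existing ideas. Controlling a normal approximation by the operator norm of a Hessian is due to Chatterjee (2009). Our discrete version, Lemma \ref{lemBE}, uses Lindeberg's method with the self-bounding argument of Bolthausen (1982). To bound the effect of deleting a stretch of dependent observations, we borrow cutoff functions and hole filling from elliptic equations (Widman, 1971), in a projection form close to that of Kornhuber and Yserentant (2016).

\medskip
{\scshape Outline:}
The assumptions are in Section \ref{sec2}, the theorems in Section \ref{sec3}, and open questions in Section \ref{sec4}. All proofs are in the appendices.

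\section{Notation and Framework}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Y\|_q=(\E\|Y\|^q)^{1/q}$, and $[n]=\{1,\dots,n\}$, with $n\ge3$. For a nondegenerate square-integrable variable $Y$, let $\kappa(Y)$ be the Kolmogorov distance between its law and $\mathcal N(\E Y,\Var Y)$. Put $z_t=(y_t-x_t^\top\beta_0,\,x_t)$. Every quantity, including the law of the data, may depend on $n$.

\begin{assumption}[Moments]\label{a1}
For some $q\ge16$, $K\ge1$ and $d\ge1$, and for all $t$,
\[
\|y_t-x_t^\top\beta_0\|_q\le K,\qquad \sup_{\|v\|=1}\|v^\top x_t\|_q\le K,\qquad \|x_t\|_q^2\le d .
\]
\end{assumption}

The number $d$ is an effective dimension, and $d=K^2k$ is always admissible. The first inequality takes the place of the localization of $\beta$, and it allows a signal of constant size.

\begin{assumption}[Near-epoch dependence]\label{a2}
There are independent random elements $(\eta_t)_{t\in\mathbb Z}$ and an integer $m\ge0$ such that, for all $t$,
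\[
\big\|z_t-\E[z_t\mid\eta_{t-m},\dots,\eta_t]\big\|_4\le n^{-2}.
\]
\end{assumption}

Independent observations have $m=0$. If the left side decays geometrically in $m$ from a level polynomial in $n$, then $m=O(\log n)$ suffices. This is so for uniformly contracting autoregressions, linear or not, in polynomial dimension. The covariates may include lagged outcomes.

The bounds involve two numbers:
\[
\gamma=\frac{d}{n\lambda},\qquad \Lambda=2K(m+1)(1+\lambda^{-1})\,n^{1/q}\log n .
\]
Suppose that the scalar variables in Assumption \ref{a1} are uniformly subexponential, that $m=O(\log n)$, and that $\lambda$ is bounded below. The choice $q=16\log n$ then gives $\Lambda=O(\log^3n)$.

Fix a deterministic unit vector $a$. The exact moments of the contrast are
\[
\mu_\lambda=\E[a^\top\hb_\lambda],\qquad s^2=n\Var(a^\top\hb_\lambda).
\]
With $\Sigma=\E\hS$, we compare them with the population quantities
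\begin{gather*}
\beta_\lambda=(\Sigma+\lambda I)^{-1}\big(\E[X^\top y]/n+\lambda\beta_0\big),\qquad
\Omega(b)=\Var\Big(n^{-1/2}\sum_tx_t(y_t-x_t^\top b)\Big),\\
\sigma(b)^2=a^\top(\Sigma+\lambda I)^{-1}\Omega(b)(\Sigma+\lambda I)^{-1}a .
\end{gather*}
The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{Main Results}\label{sec3}

\subsection{A Berry--Esseen Bound for the Ridge Estimator}

\begin{theorem}[Gaussian approximation with many covariates]\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold. For all $n,k,\lambda,\beta_0$ and $a$ with $s>0$,
\begin{equation}\label{main}
\sup_{x\in\R}\left|\P\left(\frac{\sqrt n\,(a^\top\hb_\lambda-\mu_\lambda)}{s}\le x\right)-\Phi(x)\right|
\le\Lambda^C\,\frac{1+m\sqrt\gamma}{\lambda s\sqrt n}.
\end{equation}
Moreover, $(\lambda s)^2\le\Lambda^C(1+m\sqrt\gamma)$.
\end{theorem}
\begin{proof}See Appendix \ref{pf1}.\end{proof}

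Taking $d=K^2k$ gives \eqref{rate}. Finitely many moments are enough for convergence. If $K$ and $\lambda$ are fixed, $s$ is bounded below, $m=O(\log n)$ and $k\le n^{2-\delta}$ with $0<\delta\le1$, the bound tends to zero once $q>2C/\delta$. We have not tried to make $C$ small.

The term $m\sqrt\gamma$ has a simple origin. When $\gamma$ is large, inner products of neighboring covariate vectors dominate the penalty and link the residuals in a chain. One innovation can then move the fit over about $\sqrt\gamma$ periods, even if the data are $1$-dependent.

A lower bound on $\lambda s$ plays the part of the positive definiteness of $\Omega$ in MSVXY. For small $\gamma$, Theorem \ref{thm2} reduces it to a condition on the sandwich variance. For general $\gamma$ there is the following sufficient condition.

\begin{proposition}[Nondegeneracy]\label{prop1}
If Assumptions \ref{a1} and \ref{a2} hold and $\Var(y\mid X)\succeq\sigma_0^2I$, then
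\[
(\lambda s)^2\ge\frac{\sigma_0^2\,(a^\top\Sigma a-K^2/n)}{\Lambda^C(1+\gamma)^2}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{pfp}.\end{proof}

When $\sigma_0^2$ and $a^\top\Sigma a-K^2/n$ are bounded below, \eqref{main} is therefore $O(\Lambda^C/\sqrt n)$ as long as $\gamma=O(1)$. This covers arbitrarily large $k$ if $\lambda$ grows like $k/n$. For fixed $\lambda$ and $k\gg n$, the size of $s$ depends on the design.

\subsection{The Mean and Variance of the Approximation}

\begin{theorem}[Accuracy of the simple moment formulas]\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(1)] $\lambda\sqrt n\,|\mu_\lambda-a^\top\beta_\lambda|\le\Lambda^C\sqrt n\,\gamma$.
\item[(2)] If $\gamma\le1$, then $\lambda\,|s-\sigma(\beta_\lambda)|\le\Lambda^C(\sqrt\gamma+n^{-1/2})$.
\item[(3)] If $y=X\beta+\epsilon$ with $\E[X^\top\epsilon]=0$, then
\[
\beta_\lambda-\beta=-\lambda(\Sigma+\lambda I)^{-1}(\beta-\beta_0),\qquad
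\lambda\,|\sigma(\beta_\lambda)-\sigma(\beta)|\le\Lambda^C\|\beta-\beta_0\|.
\]
If also $\E[\epsilon\mid X]=0$, the right side of (1) may be multiplied by $\|\beta-\beta_0\|$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf2}.\end{proof}

Suppose that $\lambda$ is fixed, $\Lambda=n^{o(1)}$, $\|\beta-\beta_0\|=O(n^{-1/2})$ and $\sigma(\beta)$ is bounded below. Theorems \ref{thm1} and \ref{thm2} then justify \eqref{simple} in the direction $a$ for $k\le n^{1/2-\delta}$, and under strict exogeneity for $k\le n^{1-\delta}$. The next statement needs no localization and lets the data choose the penalty.

\begin{corollary}[Data-dependent penalty]\label{cor1}
Let Assumptions \ref{a1} and \ref{a2} hold along a sequence with $\lambda>0$ fixed, $\Lambda=n^{o(1)}$ and $\liminf s>0$. Fix $\delta>0$, and let the random penalty $\widehat\lambda>0$ satisfy $\widehat\lambda-\lambda=O_p\big(n^{-\delta}(1+mk/n)^{-1/4}\big)$. If $m=0$ or $k\le n^{2-\delta}$, then
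\[
\sqrt n\,\big(a^\top\hb_{\widehat\lambda}-\mu_{\widehat\lambda}\big)/s\overset{d}{\to}\mathcal N(0,1),
\]
where $\mu_{\widehat\lambda}$ is the function $l\mapsto\mu_l$ evaluated at $\widehat\lambda$. If $k\le n^{1-\delta}$, one may replace $s$ by $\sigma(\beta_\lambda)$. If $k\le n^{1/2-\delta}$, one may also replace $\mu_{\widehat\lambda}$ by $a^\top\beta_{\widehat\lambda}$.
\end{corollary}
\begin{proof}See Appendix \ref{pfc}.\end{proof}

For fixed $k$, the theorem of MSVXY covers some cases that ours do not. It assumes only a law of large numbers and a central limit theorem, it admits $\lambda=0$, and it needs no rate for $\widehat\lambda$.

\subsection{Sharpness of the Three Thresholds}

Take $\lambda=1$, $\beta_0=0$ and $a=(1,0,\dots,0)^\top$, and write $\widehat b=a^\top\hb_\lambda$.

\begin{theorem}[Failure at $k\asymp\sqrt n$, $n$ and $n^2$]\label{thm3}
Each of the following occurs for some array that is strictly stationary for every $n$ and satisfies Assumptions \ref{a1} and \ref{a2} with $\Lambda=O(\log^2n)$. In (1)--(3), $\E[x_ty_t]=0$, so that $\beta=\beta_\lambda=\beta_0=0$.
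\begin{enumerate}
\item[(1)] $m=0$, $k=\lceil\sqrt n\rceil$ and $\Sigma=\Omega(0)=I$, but $\sqrt n\,\widehat b\overset{d}{\to}\mathcal N(-1/4,1/4)$.
\item[(2)] $m=0$, $k=n$ and $\Sigma=\Omega(0)=I$, but $\lim s^2<1/4=\sigma(0)^2$.
\item[(3)] $m=1$, $k=n^2+1$, $\|\Sigma-2I\|+\|\Omega(0)-2I\|\to0$ and $\liminf s>0$, but for some constants $c_n$,
\[
\sqrt n\,(\widehat b-c_n)\overset{d}{\to}-(P+2G)/4,
\]
where $P\sim\mathrm{Poisson}(1)$ and $G\sim\mathcal N(0,1)$ are independent.
\item[(4)] $m=1$, $k$ is any given sequence with $k/n\to\infty$ and $k\le n^2$, and
\[
\liminf\ \kappa(\widehat b)\Big/\frac{\sqrt k}{ns}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf3}.\end{proof}

In (3), no centering and scaling produces a nondegenerate Gaussian limit. Part (4) shows that the second term of \eqref{main} is attained up to logarithms. The first term is attained already by $x_t=1$ and independent random signs $y_t$.

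\section{Conclusion}\label{sec4}

Under moment bounds and weak dependence alone, the three ingredients of \eqref{simple} have different ranges of validity. The mean can fail at $k\asymp\sqrt n$, the variance at $k\asymp n$, and the Gaussian shape at $k\asymp n^2$. The last failure requires serial dependence. Two questions remain open at this level of generality: how to estimate the bias and $s$ when $k\gtrsim n$, and what happens as $\lambda\downarrow0$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Atanasov, A., J. A. Zavatone-Veth, and C. Pehlevan} (2024): ``Risk and cross validation in ridge regression with correlated samples,'' arXiv:2408.04607.

\textsc{Bellec, P. C. and C.-H. Zhang} (2023): ``Debiasing convex regularized estimators and interval estimation in linear models,'' \emph{Annals of Statistics}, 51, 391--436.

\textsc{Bolthausen, E.} (1982): ``Exact convergence rates in some martingale central limit theorems,'' \emph{Annals of Probability}, 10, 672--688.

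\textsc{Chang, W., A. K. Kuchibhotla, and A. Rinaldo} (2023): ``Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$,'' arXiv:2307.00795.

\textsc{Chatterjee, S.} (2009): ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probability Theory and Related Fields}, 143, 1--40.

\textsc{Davidson, K. R. and S. J. Szarek} (2001): ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.

\textsc{Dobriban, E. and S. Wager} (2018): ``High-dimensional asymptotics of prediction: Ridge regression and classification,'' \emph{Annals of Statistics}, 46, 247--279.

\textsc{Han, Q. and X. Xu} (2023): ``The distribution of ridgeless least squares interpolators,'' arXiv:2307.02044.

\textsc{Knight, K. and W. Fu} (2000): ``Asymptotics for lasso-type estimators,'' \emph{Annals of Statistics}, 28, 1356--1378.

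\textsc{Kornhuber, R. and H. Yserentant} (2016): ``Numerical homogenization of elliptic multiscale problems by subspace decomposition,'' \emph{Multiscale Modeling and Simulation}, 14, 1017--1036.

\textsc{Lahiry, S. and D. Tieplova} (2026): ``Inference in high-dimensional time series regression models,'' arXiv:2611.39476.

\textsc{Lam, T., N. D\"ornemann, and H. Dette} (2026): ``Central limit theorems for high-dimensional ridge regression under uniform subsampling,'' arXiv:2610.38763.

\textsc{Li, Y. and P. Sur} (2023): ``Spectrum-aware debiasing,'' arXiv:2309.07810.

\textsc{Moniri, B. and H. Hassani} (2024): ``Asymptotics of linear regression with linearly dependent data,'' arXiv:2412.03702.

\textsc{Montiel Olea, J. L., R. Strong, A. Velez, Z. Xu, and H. Yu} (2026): ``A simple approximation to the distribution of the ridge regression estimator,'' arXiv:2608.02539.

\textsc{Tropp, J. A.} (2012): ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.

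\textsc{Widman, K.-O.} (1971): ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Mathematica}, 5, 299--308.
\par}

\appendix
\section{Proofs of Main Results}

Replacing $y_t$ by $y_t-x_t^\top\beta_0$, we take $\beta_0=0$. In this appendix $u\lesssim v$ means $u\le\Lambda^Cv$. Since $\Lambda\ge2$, this notation absorbs absolute constants.

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

We write the contrast as a difference of two squared projections. We then bound its first differences and the operator norm of its matrix of second differences, and apply Lemma \ref{lemBE} of Appendix \ref{appB}.

\medskip
\emph{Step 1: Reduction to finite memory.}
Let $\bar x_t=x_t/\sqrt{n\lambda}$, $\bar X=X/\sqrt{n\lambda}$ and $A=I+\bar X\bar X^\top$. Then
\begin{equation}\label{T}
T:=\lambda\sqrt n\,a^\top\hb_\lambda=\frac{(Xa)^\top A^{-1}y}{\sqrt n}=\frac{F(y+Xa)-F(y-Xa)}{4\sqrt n},\qquad F(w):=w^\top A^{-1}w .
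\end{equation}
The standard deviation of $T$ is $\lambda s\le K^2\sqrt n$.

Let tildes refer to the array $\tilde z_t=\E[z_t\mid\eta_{t-m},\dots,\eta_t]$, which satisfies Assumption \ref{a1} by Jensen's inequality. The resolvent identity and $\|A^{-1}\bar X\|\le1/2$ show that $\bar X\mapsto A^{-1}$ is $1$-Lipschitz. The errors $X-\tilde X$ and $y-\tilde y$ have $L^4$ norm at most $n^{-3/2}$. The vectors $y$, $Xa$ and their approximations have $L^8$ norm at most $K\sqrt n$. H\"older's inequality gives
\begin{equation}\label{ned}
\|T-\tilde T\|_2\lesssim n^{-3/2}.
\end{equation}
If $\lambda s<2\|T-\tilde T\|_2$, the theorem is trivial. Otherwise $\tilde T$ has standard deviation between $\lambda s/2$ and $2\lambda s$, and
\[
\kappa(T)\le\kappa(\tilde T)+\P\big(|T-\tilde T|>n^{-1/2}\big)+C\,\frac{n^{-1/2}+\|T-\tilde T\|_2}{\lambda s}.
\]
The probability is $\lesssim n^{-2}\lesssim1/(\lambda s\sqrt n)$. So we may assume that $z_t$ is a function of $\eta_{t-m},\dots,\eta_t$. Two sets of rows at distance greater than $m$ are then independent.

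\medskip
\emph{Step 2: A good event.}
For $J\subset[n]$, a subscript $J$ on a vector or on $\bar X$ selects the rows in $J$. We write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$.

\begin{lemma}\label{lem1}
Let $J\subset[n]$ be deterministic. Let $\mathcal U\subset\R^k$ be a random subspace, independent of $(x_t)_{t\in J}$, of dimension at most $r$, where $1\le r\le n$. With probability at least $1-n^{-100}$,
\[
\|\bar X_JP_{\mathcal U}\|^2\lesssim(|J|+r)/n .
\]
\end{lemma}
\begin{proof}
We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $Y_t$ are independent positive semidefinite $r\times r$ matrices with $\|Y_t\|\le\Theta$, then $\P(\|\sum Y_t\|\ge u)\le re^{-u/\Theta}$ for $u\ge e^2\|\sum\E Y_t\|$.

Condition on $\mathcal U$ and put $\Theta=K^2rn^{204/q}$. Since $\|P_{\mathcal U}x_t\|_q\le K\sqrt r$, we have $\max_{t\in J}\|P_{\mathcal U}x_t\|^2\le\Theta$ except with probability $n^{-101}$. Apply the Chernoff bound to
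\[
Y_t=P_{\mathcal U}x_tx_t^\top P_{\mathcal U}\,\one\{\|P_{\mathcal U}x_t\|^2\le\Theta\}
\]
on each residue class of $J$ modulo $m+1$, with $u=e^2K^2|J|+103\,\Theta\log n$. Summing over the classes proves the claim.
\end{proof}

By Markov's inequality, with probability at least $1-n^{-100}$,
\begin{equation}\label{max}
\max_t\big(|y_t|+|x_t^\top a|\big)\lesssim1,\qquad\max_t\|\bar x_t\|^2\lesssim\gamma .
\end{equation}
Below we use \eqref{max} and Lemma \ref{lem1} for the sample and for at most $n+6$ resampled versions with the same law. The applications form a deterministic list with $O(n^6)$ distinct members, and certainly fewer than $n^{50}$. The \emph{good event} on which all of them hold has probability at least $1-n^{-50}$. Lemmas \ref{lem2}--\ref{lem4} are statements about this event.

To keep the list short, every average over sign vectors $\varsigma\in\{\pm1\}^r$ is taken over a fixed family of at most $2r$ vectors with $\operatorname{avg}\varsigma_i\varsigma_j=\one\{i=j\}$. The rows of a Sylvester--Hadamard matrix, restricted to $r$ columns, form such a family.

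\medskip
\emph{Step 3: Slowly varying cutoffs.}
Put
\[
R=\lceil\sqrt\gamma\rceil,\qquad L=m(R+1)+1\lesssim1+m\sqrt\gamma .
\]
For $J\subset[n]$, let $J^{(r)}=\{t\in[n]:\operatorname{dist}(t,J)\le r\}$ and $\chi_J=R^{-1}\sum_{l=1}^R\one_{J^{(lm)}}$. Thus $\chi_J=1$ on $J$ and $\chi_J=0$ outside $J^{(mR)}$. For $u\in\R^n$, define
\[
h(u)=(u,\bar X^\top u)\in\R^n\times\R^k .
\]
Products such as $\chi_Ju$ are taken coordinatewise.

\begin{lemma}\label{lem2}
(a) $\|\bar X\|^2\lesssim1+\gamma$. (b) There is a deterministic $\Gamma$ with $2\le\Gamma\lesssim1$ such that, for each deterministic set $J$ used below and all $u\in\R^n$,
\[
\|h(\chi_Ju)\|\le\Gamma\|h(u)\| .
\]
\end{lemma}
\begin{proof}
Let $\Gamma_0\lesssim1$ be the bound on $\|\bar X_JP_{\mathcal U}\|$ that Lemma \ref{lem1} gives for $|J|\le n$ and $r=n$.

(a) It suffices to consider $u$ supported on one residue class modulo $m+1$, where the rows are independent. For a sign vector $\varsigma$, let $p_\pm=\sum_{\varsigma_t=\pm1}u_t\bar x_t$. Apply Lemma \ref{lem1} with $\mathcal U$ spanned by the rows of the class that have $\varsigma_t=-1$. This gives
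\begin{align*}
\|p_++p_-\|^2-\|p_+-p_-\|^2&=4\langle p_+,p_-\rangle\le4\Gamma_0\|u\|\|p_-\|\\
&\le2\Gamma_0\|u\|\big(\|p_++p_-\|+\|p_+-p_-\|\big).
\end{align*}
Hence $\|\bar X^\top u\|\le\|p_+-p_-\|+2\Gamma_0\|u\|$. Finally, $\operatorname{avg}\|p_+-p_-\|^2=\sum u_t^2\|\bar x_t\|^2\lesssim\gamma\|u\|^2$.

(b) For $0\le l\le R$, put
\[
J_l=J^{(lm)},\qquad \mathcal U_l=\operatorname{span}\{x_t:t\notin J_l\},\qquad o_l=\sum_{t\notin J_l}u_t\bar x_t\in\mathcal U_l .
\]
The spaces $\mathcal U_l$ decrease, and $\mathcal U_l$ is independent of the rows in $J_{l-1}$. Let $\alpha=\|\bar X^\top u\|+\Gamma_0\|u\|$. Since $o_{l-1}=\bar X^\top u-\sum_{t\in J_{l-1}}u_t\bar x_t$, Lemma \ref{lem1} gives
\begin{equation}\label{ortho}
|\langle o_{l-1},v\rangle|\le\alpha\|v\|\qquad(v\in\mathcal U_l,\ 1\le l\le R).
\end{equation}
Taking $v=o_l$ yields $\|o_l\|\le\alpha+\|o_l-o_{l-1}\|$.

Next let $O_l=R^{-1}\sum_{j=l}^Ro_j\in\mathcal U_l$, with $O_{R+1}=0$, and let $O^*=\max_{l\ge1}\|O_l\|$. By \eqref{ortho},
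\[
\|O_l\|^2-\|O_{l+1}\|^2=R^{-2}\|o_l\|^2+2R^{-1}\langle o_l,O_{l+1}\rangle\le R^{-2}\|o_l\|^2+2\alpha O^*/R .
\]
Summing gives $(O^*)^2\le R^{-2}\sum_{l\ge1}\|o_l\|^2+2\alpha O^*$. Therefore
\[
O^*\le2\alpha+\frac1R\Big(\sum_{l=1}^R\|o_l\|^2\Big)^{1/2}\le3\alpha+\frac1R\Big(\sum_{l=1}^R\|o_l-o_{l-1}\|^2\Big)^{1/2}\le3\alpha+\frac{\|\bar X\|\|u\|}{R},
\]
where the last step uses that the layers $J_l\setminus J_{l-1}$ are disjoint. By (a), $O^*\lesssim\|h(u)\|$. The claim follows because $\bar X^\top(\chi_Ju)=\bar X^\top u-O_1$ and $\|\chi_Ju\|\le\|u\|$.
\end{proof}

\emph{Step 4: Deleting an interval.}
Let $H_J=\{h(u):\operatorname{supp}u\subset J\}$ and $H=H_{[n]}$. Let $V_J=H\ominus H_{J^c}$ and $\Pi_J=P_{V_J}$. The spaces $V_J$ increase with $J$.

For $w\in\R^n$, write $\omega=(w,0)$. Then $\langle\omega,h(u)\rangle=w^\top u$ and $\|h(u)\|^2=u^\top Au$. Hence
\begin{equation}\label{F}
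F(w)=\|P_H\omega\|^2=F_{-J}(w)+\|\Pi_J\omega\|^2,\qquad F_{-J}(w):=\|P_{H_{J^c}}\omega\|^2 .
\end{equation}
Let $b_J(w)\in\R^k$ be the second component of $P_{H_{J^c}}\omega$. It is linear in $w$ and has norm at most $\|P_H\omega\|$. Both $b_J(w)$ and $F_{-J}(w)$ depend only on $(w_t,x_t)_{t\notin J}$.

If $\operatorname{supp}u\subset J$, the first component of $\Pi_Jh(u)=h(u)-P_{H_{J^c}}h(u)$ agrees with $u$ on $J$. For such $u$,
\begin{equation}\label{cav}
\|u\|\le\|\Pi_Jh(u)\|,\qquad\langle\omega,\Pi_Jh(u)\rangle=u^\top\big(w-\bar Xb_J(w)\big).
\end{equation}

\begin{lemma}\label{lem3}
Let $l_0=\lceil2\Gamma^2\log n\rceil$. Let $W$ and $W'$ be intervals with at most $4L$ points.
\begin{enumerate}
\item[(a)] For $w=y\pm Xa$, we have $\|\Pi_W\omega\|^2\lesssim L$.
\item[(b)] If $\operatorname{dist}(W,W')>l_0L$, then $\|\Pi_W\Pi_{W'}\|^2\lesssim L/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
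Put $W_l=W^{(lL)}$, $I_l=W_l^{(mR)}$ and $\theta=(1-\Gamma^{-2})^{1/2}$. We claim that for every $w\in\R^n$,
\begin{equation}\label{hole}
\|\Pi_{W_l}\omega\|\le\big\|w_{I_l}-\bar X_{I_l}b_{W_{l+1}}(w)\big\|+\theta\,\|\Pi_{W_{l+1}}\omega\| .
\end{equation}
Let $\phi=h(u)$ be a unit vector in $V_{W_l}$, and put $\psi=\Pi_{W_{l+1}}h(\chi_{W_l}u)$. The vector $h(u-\chi_{W_l}u)$ lies in $H_{W_l^c}$, so it is orthogonal to $\phi$. Since also $\phi\in V_{W_{l+1}}$, we get $\langle\phi,\psi\rangle=1$. With Lemma \ref{lem2}, this gives $1\le\|\psi\|\le\Gamma$. Therefore
\[
\phi=\psi/\|\psi\|^2+\phi',\qquad\phi'\in V_{W_{l+1}},\qquad\|\phi'\|^2=1-\|\psi\|^{-2}\le\theta^2 .
\]
By \eqref{cav}, $|\langle\omega,\psi\rangle|\le\|w_{I_l}-\bar X_{I_l}b_{W_{l+1}}(w)\|\,\|\psi\|$. Taking the supremum of $\langle\omega,\phi\rangle$ over $\phi$ proves \eqref{hole}.

Since $\theta^{l_0}\le1/n$, iteration gives
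\begin{equation}\label{iter}
\|\Pi_W\omega\|\le\sum_{l=0}^{l_0-1}\Big(\|w_{I_l}\|+\|\bar X_{I_l}b_{W_{l+1}}(w)\|\Big)+\frac{\|P_H\omega\|}{n}.
\end{equation}
Here $l_0\lesssim1$ and $|I_l|\lesssim L$. The rows in $I_l$ are independent of those outside $W_{l+1}$.

(a) By \eqref{max}, $\|w_{I_l}\|\lesssim\sqrt L$ and $\|b_{W_{l+1}}(w)\|\le\|P_H\omega\|\lesssim\sqrt n$. Lemma \ref{lem1}, applied to the line through $b_{W_{l+1}}(w)$, gives $\|\bar X_{I_l}b_{W_{l+1}}(w)\|\lesssim\sqrt L$. Now use \eqref{iter}.

(b) Let $\phi=h(u)\in V_{W'}$ and take $w=Au$. Then $w$ is supported on $W'$ and $P_H\omega=\phi$. In particular $\Pi_W\omega=\Pi_W\phi$ and $w_{I_l}=0$. The vector $b_{W_{l+1}}(w)$ has norm at most $\|\phi\|$ and lies in
\[
\{b_{W_{l+1}}(w'):\operatorname{supp}w'\subset W'\}.
\]
This subspace has dimension at most $|W'|$, does not depend on $\phi$, and is determined by the rows outside $W_{l+1}$. Lemma \ref{lem1} and \eqref{iter} give $\|\Pi_W\phi\|\lesssim\sqrt{L/n}\,\|\phi\|$.
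\end{proof}

\emph{Step 5: Second differences.}
Let $N=\lceil n/L\rceil$. Group the innovations as $\vartheta_j=(\eta_t:(j-1)L<t\le jL)$ for $j\le N$, and include those with $t\le0$ in $\vartheta_1$. The group $\vartheta_j$ affects only the rows in
\[
B_j=\big((j-1)L,\ jL+m\big]\cap[n].
\]
A superscript $j$ means that $\vartheta_j$ has been replaced by an independent copy $\vartheta_j'$.

Fix $w=y+Xa$ or $w=y-Xa$. Abbreviate $V_{B_j},\Pi_{B_j},\chi_{B_j}$ to $V_j,\Pi_j,\chi_j$, and put $\phi_j=\Pi_j\omega$.

\begin{lemma}\label{lem4}
The $N\times N$ matrix $M_{ji}=\|\phi_i\|^2-\|\phi_i^j\|^2$ satisfies $\|M\|\lesssim L$.
\end{lemma}
\begin{proof}
Every entry is $\lesssim L$ in absolute value by Lemma \ref{lem3}(a). Let $\rho=\Lambda^C\sqrt{L/n}$ be the bound on $\|\Pi_W\Pi_{W'}\|$ in Lemma \ref{lem3}(b). If $\rho>1/2$, then $N\lesssim1$ and we are done. So assume $\rho\le1/2$.

Write $\phi_j=h(u_j)$ and put $\zeta_j=h(\chi_ju_j)$. Then $\Pi_j\zeta_j=\phi_j$ and $\|\zeta_j\|^2\lesssim L$. Let $\zeta_j^j\in\R^n\times\R^k$ be the same vector computed after resampling $\vartheta_j$. Define
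\[
G_{ji}=\big\langle\phi_i,\,(I-\Pi_j)(\zeta_j-\zeta_j^j)\big\rangle .
\]
We show first that $\|G\|\lesssim L$, and then that $M$ is close to $-2G$ away from the diagonal.

\emph{The norm of $G$.} Let $\mathcal C$ be a residue class of $[N]$ modulo $6$. The sets $B_j^{(2mR)}$, $j\in\mathcal C$, are disjoint. For signs $\varsigma$ we thus have $\sum_{j\in\mathcal C}\varsigma_j\chi_j=\chi_{J_+}-\chi_{J_-}$, where $J_\pm=\bigcup_{\varsigma_j=\pm1}B_j$. Since $\Pi_jh(u)=\Pi_jh(\chi_ju)$, Lemma \ref{lem2} gives
\[
\sum_{j\in\mathcal C}\|\Pi_jh(u)\|^2\le\sum_{j\in\mathcal C}\|h(\chi_ju)\|^2=\operatorname{avg}\big\|h\big((\chi_{J_+}-\chi_{J_-})u\big)\big\|^2\le4\Gamma^2\|h(u)\|^2 .
\]
Summing over the six classes and passing to the adjoint, we get
\begin{equation}\label{fr1}
\Big\|\sum_jv_j\Big\|^2\lesssim\sum_j\|v_j\|^2\qquad(v_j\in V_j).
\end{equation}

Now take $J_\pm=\bigcup_{\varsigma_j=\pm1}B_j^{(mR)}$, so that $\chi_{J_+}-\chi_{J_-}=\varsigma_j$ on $B_j^{(mR)}$. Let $v_j\in\R^n$ be supported on $B_j^{(mR)}$ for $j\in\mathcal C$. Then $\sum v_j=(\chi_{J_+}-\chi_{J_-})\sum\varsigma_jv_j$. Lemma \ref{lem2} and averaging give
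\begin{equation}\label{fr2}
\Big\|\sum_{j\in\mathcal C}h(v_j)\Big\|^2\le4\Gamma^2\sum_{j\in\mathcal C}\|h(v_j)\|^2 .
\end{equation}
This applies to multiples of the $\zeta_j$. It also applies to multiples of the $\zeta_j^j$: use the sample in which all $\vartheta_j$, $j\in\mathcal C$, are resampled, whose rows in $B_j^{(mR)}$ are those obtained by resampling $\vartheta_j$ alone.

By \eqref{fr1} and \eqref{fr2}, for every unit vector $c\in\R^N$, each of
\[
\sum c_i\phi_i,\qquad\sum c_j\zeta_j,\qquad\sum c_j\zeta_j^j,\qquad\sum c_j\Pi_j(\zeta_j-\zeta_j^j)
\]
has norm $\lesssim\sqrt L$. Hence $\|G\|\lesssim L$.

\emph{Comparison with $G$.} Let $|i-j|>l_0+2$. Then $\|\Pi_i\Pi_j\|\le\rho$. Also $B_j^{(mR)}\cap B_i=\emptyset$, so $\Pi_i\zeta_j=0$. Put
\[
U=H_{B_j^c}\ominus H_{(B_i\cup B_j)^c},\qquad\alpha=P_U\omega,\qquad\psi=P_U\zeta_j .
\]
Neither $U$ nor $\alpha$ changes when $\vartheta_j$ is resampled. Since $h$ is injective, $V:=V_{B_i\cup B_j}$ equals $V_i+V_j$. It is also the orthogonal sum $V_j\oplus U$. Hence $U=(I-\Pi_j)V_i$.

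If $v=(I-\Pi_j)v'$ with $v'\in V_i$, then $\|v\|^2\ge(1-\rho^2)\|v'\|^2$ and $\|v\|^2=\langle v,v'\rangle\le\|\Pi_iv\|\|v'\|$. Thus
\begin{equation}\label{iso}
(1-\rho^2)\|v\|^2\le\|\Pi_iv\|^2\le\|v\|^2\qquad(v\in U).
\end{equation}
Apply $\Pi_i$ to $P_V\omega=\phi_j+\alpha$ and to $P_V\zeta_j=\phi_j+\psi$. This gives
\[
\Pi_i\psi=-\Pi_i\phi_j,\qquad\phi_i=\Pi_i(\alpha-\psi).
\]
By \eqref{iso}, $\|\psi\|\lesssim\rho\sqrt L$ and $0\le\|\alpha-\psi\|^2-\|\phi_i\|^2\lesssim\rho^2L$. Therefore
\[
\big|\,\|\phi_i\|^2-\|\alpha\|^2+2\langle\alpha,\psi\rangle\big|\lesssim\rho^2L .
\]
The same bounds hold after resampling $\vartheta_j$, with the same $\alpha$ and with $\psi^j=P_U\zeta_j^j$. Subtracting, we obtain $|M_{ji}+2\langle\alpha,\psi-\psi^j\rangle|\lesssim\rho^2L$.

Let $\alpha'=(I-\Pi_j)\phi_i\in U$. Then $\Pi_i(\alpha-\psi-\alpha')=\Pi_i\Pi_j\phi_i$, so \eqref{iso} gives $\|\alpha-\alpha'\|\lesssim\rho\sqrt L$. Since $\langle\alpha',\psi-\psi^j\rangle=G_{ji}$, we conclude that
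\[
|M_{ji}+2G_{ji}|\lesssim\rho^2L\lesssim L/N\qquad(|i-j|>l_0+2).
\]
Each row and column of $M+2G$ has at most $2l_0+5$ other entries, and these are $\lesssim L$. So all its absolute row and column sums are $\lesssim L$. Hence $\|M+2G\|\lesssim L$.
\end{proof}

\emph{Step 6: Conclusion.}
Define $T_{-i}$ by using $F_{-B_i}$ in place of $F$ in \eqref{T}. It does not depend on $\vartheta_i$.

The strictly upper triangular part of an $N\times N$ matrix $M$ has norm at most $\lceil\log_2N\rceil\|M\|$. Indeed, dyadic splitting writes it as a sum of that many matrices, each made of submatrices of $M$ with disjoint rows and disjoint columns.

Let $\varepsilon=\Lambda^CL/\sqrt n$ with $C$ large. By \eqref{F} and Lemmas \ref{lem3}(a) and \ref{lem4}, the variables $f=T/\varepsilon$ and $f_{-i}=T_{-i}/\varepsilon$ satisfy condition \eqref{cond} of Lemma \ref{lemBE} with $\pi=n^{-50}$. Since $0\le F_{-J}(w)\le F(w)\le\|w\|^2$, both $T$ and $T-T_{-i}$ have $L^8$ norm at most $2K^2\sqrt n$. So we may take $\Theta=2n$ in that lemma, and $\lambda s/\varepsilon\le2n$. We obtain
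\[
\kappa(T)\le C\,\frac{\varepsilon\log(2+2n)}{\lambda s}+Cn^{-4}\lesssim\frac{L}{\lambda s\sqrt n},
\]
which is \eqref{main}.

If $L\le n$, the Efron--Stein inequality gives $\Var T\le\sum_i\E(T-T_{-i})^2\lesssim N\varepsilon^2\lesssim L$. If $L>n$, then $\Var T\le K^4n\lesssim L$. \qed

\subsection{Proof of Proposition \ref{prop1}}\label{pfp}

By \eqref{T},
\[
\Var(T\mid X)\ge\sigma_0^2\|A^{-1}Xa\|^2/n\ge\sigma_0^2\,a^\top\hS a\,(1+\|\bar X\|^2)^{-2}.
\]
Lemma \ref{lem2}(a) applies to the approximating array, and $\P(\|X-\tilde X\|>1)\le n^{-6}$. So $\|\bar X\|^2\lesssim1+\gamma$ outside an event of probability at most $n^{-2}$. By Cauchy--Schwarz, that event contributes at most $K^2/n$ to $\E[a^\top\hS a]$. Now use $\Var T\ge\E\Var(T\mid X)$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

\emph{Step 1: Parts (1) and (3).}
Let $\xi_t=v^\top z_t$ with $v$ deterministic, and let $c\in\R^k$ be deterministic with $\|c\|\le1$. Then
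\begin{equation}\label{l2}
\Big\|\frac1n\sum_t\big(x_t\xi_t-\E[x_t\xi_t]\big)\Big\|_2\lesssim\|v\|\sqrt{\frac dn},\qquad
\Var\Big(\frac1{\sqrt n}\sum_tc^\top x_t\xi_t\Big)\lesssim\|v\|^2 .
\end{equation}
For the approximating array, these follow from $m$-dependence and Assumption \ref{a1}. Returning to the original array changes the summands in $L^2$ by $\lesssim n^{-2}\sqrt d\,\|v\|$ and $\lesssim n^{-2}\|v\|$, respectively.

Now put
\[
Q=(\hS+\lambda I)^{-1},\qquad c=\lambda(\Sigma+\lambda I)^{-1}a,\qquad e=y-X\beta_\lambda,\qquad g=X^\top e/n-\lambda\beta_\lambda .
\]
Then $\|c\|\le1$, $\|\beta_\lambda\|\le K^2/\lambda$, $\E g=0$ and $\hb_\lambda-\beta_\lambda=Qg$. Since $\lambda Qa=c-Q(\hS-\Sigma)c$,
\begin{equation}\label{exp}
\lambda a^\top(\hb_\lambda-\beta_\lambda)=c^\top g-g^\top Q(\hS-\Sigma)c .
\end{equation}
By \eqref{l2} and $\|Q\|\le1/\lambda$, the expectation of \eqref{exp} is $\lesssim\gamma$ in absolute value. This proves (1).

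In (3), the formula for $\beta_\lambda-\beta$ follows from $\E[X^\top y]/n=\Sigma\beta$. It implies $\|\beta_\lambda-\beta\|\le\|\beta\|$. The bound on $\sigma(\beta_\lambda)-\sigma(\beta)$ is then the second part of \eqref{l2} with $\xi_t=x_t^\top(\beta-\beta_\lambda)$. If $\E[\epsilon\mid X]=0$, we may replace $g$ by $\E[g\mid X]=(\hS-\Sigma)(\beta-\beta_\lambda)$ when taking the expectation of \eqref{exp}. This supplies the extra factor.

\medskip
\emph{Step 2: Part (2).}
The variable $T_0=n^{-1/2}e^\top Xc$ has standard deviation $\lambda\sigma(\beta_\lambda)$. So it suffices to prove $\Var(T-T_0)\lesssim\gamma+1/n$.

Passing to the approximating array changes $\Sigma$ and $\E[X^\top y]/n$ by at most $2Kn^{-2}$. It therefore changes $c$ and $\beta_\lambda$ by $\lesssim n^{-2}$, and $T_0$ by $\lesssim n^{-3/2}$ in $L^2$. By \eqref{ned}, we may work in the setting of Appendix \ref{pf1}. Since $\gamma\le1$, we have $L\lesssim1$.

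For $w=y\pm Xa$, put
\[
b^*=(I+\E\bar X^\top\bar X)^{-1}\E[\bar X^\top w],\qquad w^*=w-\bar Xb^*=e\pm Xc .
\]
Replacing $F(w)$ by $\|w^*\|^2$ in \eqref{T} gives $T_0$. So we must show that
\begin{equation}\label{goal}
\Var\big(F(w)-\|w^*\|^2\big)\lesssim n\gamma+1 .
\end{equation}
We have $\|w_t^*\|_q\lesssim1$ and $\E[\bar X^\top w^*]=b^*$. Also $b_\emptyset(w)-b^*=(I+\bar X^\top\bar X)^{-1}(\bar X^\top w^*-b^*)$. Hence \eqref{l2} gives $\E\|b_\emptyset(w)-b^*\|^2\lesssim n\gamma$.

Fix $i$, write $W=B_i$ and $W'=W^{(m)}$, and drop the argument $w$. Add to the good event the bound $\max_t|w_t^*|\lesssim1$ and the application of Lemma \ref{lem1} made below. Let $r=w_W-\bar X_Wb_W$. Every element of $V_W$ has the form $\Pi_Wh(u)$ with $\operatorname{supp}u\subset W$, and
\[
\|u\|^2\le\|\Pi_Wh(u)\|^2\le(1+\|\bar X_W\|^2)\|u\|^2 .
\]
So \eqref{cav} yields
\[
\|\Pi_W\omega\|^2\le\|r\|^2\le(1+\|\bar X_W\|^2)\|\Pi_W\omega\|^2 .
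\]
On the good event, $\|\bar X_W\|^2\lesssim\gamma$ and $\|\Pi_W\omega\|\le\|\Pi_{W'}\omega\|\lesssim1$.

For $J\subset W'$, the vector $b_J-b_{W'}$ is a component of $(\Pi_{W'}-\Pi_J)\omega$, so its norm is $\lesssim1$. Moreover $b_{W'}-b^*$ is independent of the rows in $W$. By Lemma \ref{lem1},
\[
\|r-w_W^*\|\le\|\bar X_W(b_W-b_{W'})\|+\|\bar X_W(b_{W'}-b^*)\|\lesssim\sqrt\gamma+\frac{1+\|b_\emptyset-b^*\|}{\sqrt n}.
\]
Since $\|r\|+\|w^*_W\|\lesssim1$, the same bound holds for $\big|\|\Pi_W\omega\|^2-\|w_W^*\|^2\big|$. Off the good event this difference is at most $\|w\|^2+\|w^*\|^2$, and that event contributes $\lesssim n^{2-25}$ to its second moment. Thus
\[
\E\big(\|\Pi_{B_i}\omega\|^2-\|w_{B_i}^*\|^2\big)^2\lesssim\gamma+1/n .
\]
The variable $F_{-B_i}(w)-\|w^*_{B_i^c}\|^2$ does not depend on $\vartheta_i$. So \eqref{F} and the Efron--Stein inequality give \eqref{goal}. \qed

\subsection{Proof of Corollary \ref{cor1}}\label{pfc}

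Take $d=K^2k$. Put $Y(l)=\sqrt n(a^\top\hb_l-\mu_l)$ and $\Theta=(1+mk/n)^{1/4}$. By Theorem \ref{thm1}, $Y(\lambda)/s\overset{d}{\to}\mathcal N(0,1)$, and $\|Y(l)\|_2\le n^{o(1)}\Theta$ uniformly on $[\lambda/2,2\lambda]$. Differentiating \eqref{ridge} gives $\|Y^{(r)}(l)\|_2\le C_{r,\lambda}K\sqrt n$ on that interval, for every fixed $r$.

Use the $r$-point difference formula for $Y'$ with step $\tau=n^{-1/(2r)}$, which is exact for polynomials of degree less than $r$. By Taylor's theorem, uniformly for $|l-\lambda|\le\lambda/4$,
\[
\|Y'(l)\|_2\le C_{r,\lambda}\big(\tau^{-1}n^{o(1)}\Theta+\tau^{r-1}K\sqrt n\big)\le n^{1/(2r)+o(1)}\Theta .
\]
Choose $r>1+2/\delta$ and integrate over $|l-\lambda|\le n^{-\delta/2}/\Theta$. The supremum of $|Y(l)-Y(\lambda)|$ over this range tends to zero in $L^1$. The range contains $\widehat\lambda$ with probability tending to one, which proves the first claim.

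The two replacements follow from parts (2) and (1) of Theorem \ref{thm2}, the latter applied uniformly on $[\lambda/2,2\lambda]$. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

In every example the outcome and the one-dimensional projections of $x_t$ are uniformly sub-Gaussian. So we may take $q=16\log n$ and $K=O(\sqrt{\log n})$.

We use the following fact (Davidson and Szarek, 2001, Theorem II.13). If $Z$ is an $n_1\times n_2$ standard Gaussian matrix and $n_2/n_1\to0$, then $\|Z^\top Z/n_1-I\|\overset{p}{\to}0$. Below, the $\zeta_t$ are i.i.d.\ $\mathcal N(0,I_{k-1})$ and independent of all other ingredients.

\medskip
\emph{Part (1).}
Let the $y_t$ be independent symmetric signs. Put $v_t=\sqrt2\,\one\{y_t=1\}\zeta_t$ and $x_t=(1,v_t)$. Then $\E[x_ty_t]=0$ and $\Sigma=\Omega(0)=I$. Let $\bar y$ and $\bar v$ be the sample means. In \eqref{exp} we have $c=a/2$, $g=(\bar y,\bar v)$ and $(\hS-\Sigma)c=(0,\bar v/2)$. Also $\sqrt n\|\bar v\|^2\overset{p}{\to}1$ and $\|Q-I/2\|\overset{p}{\to}0$. Hence $\sqrt n\,\widehat b=\sqrt n\,\bar y/2-1/4+o_p(1)$.

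\medskip
\emph{Part (2).}
Let $(y_t,x_t)$ be i.i.d.\ $\mathcal N(0,I_{k+1})$. By symmetry, $s^2=\E[k^{-1}\tr\{\hS(\hS+I)^{-2}\}]$. By the Marchenko--Pastur theorem, this converges to the integral of $u/(1+u)^2$ against a law with a density. The integrand is less than $1/4$ except at $u=1$.

\medskip
\emph{Parts (3) and (4).}
Let $\nu_t\sim\mathcal N(0,1)$ and $\pi_t\in\{0,1\}$ be mutually independent, with $\P(\pi_t=0)=1/n$. Define
\[
x_t=(1+\theta\nu_t,\ \zeta_t-\pi_t\zeta_{t-1}),\qquad y_t=1-\theta\nu_t,
\]
with $\theta=1$ for (3) and $\theta=0$ for (4). For $\theta=1$, direct calculation gives $\E[x_ty_t]=0$ and
\[
\Sigma=\operatorname{diag}\big(2,\ (2-\tfrac1n)I\big),\qquad
\Omega(0)=\operatorname{diag}\big(2,\ \{2(2-\tfrac1n)-2(1-\tfrac1n)^2\}I\big).
\]

Write $X=(\xi,\,DZ)$. Here $\xi=\one+\theta\nu$, the matrix $Z$ has rows $\zeta_0,\dots,\zeta_n$, and $(Du)_t=u_t-\pi_tu_{t-1}$. Let $S=(I+DZZ^\top D^\top/n)^{-1}$. The Sherman--Morrison formula gives $\widehat b=\xi^\top Sy/(n+\xi^\top S\xi)$, so
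\begin{equation}\label{bhat}
\widehat b-\frac12=-\frac{(n-\one^\top S\one)+2\theta\,\one^\top S\nu+3\theta\,\nu^\top S\nu}{2(n+\xi^\top S\xi)}.
\end{equation}
Put $\ell=(k-1)/n$, so that $\ell\to\infty$ and $\ell\le n$. Let $S_l=(I+lDD^\top)^{-1}$. For some deterministic $\delta_n\to0$, with probability tending to one,
\begin{equation}\label{sand}
S_{(1+\delta_n)\ell}\preceq S\preceq S_{(1-\delta_n)\ell}.
\end{equation}

The matrix $DD^\top$ is tridiagonal. Its diagonal entries are $1+\pi_t$, and its entry in position $(t-1,t)$ is $-\pi_t$. A new diagonal block thus starts at each $t$ with $\pi_t=0$. The number $P_n$ of such $t\in[n]$ converges in law to $\mathrm{Poisson}(1)$. With probability tending to one, $\pi_1=1$ and every block has length at least $n^{3/4}$.

On this event each block is a discrete Laplacian with a Dirichlet condition at its right end. The left end has a Dirichlet condition in the first block and a Neumann condition in the others. So there are $P_n+2$ Dirichlet ends.

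For $l=(1\pm\delta_n)\ell$, let $\varrho\in(0,1)$ solve $l(1-\varrho)^2=\varrho$. Then $\varrho/(1-\varrho)\sim\sqrt\ell$. On each block put $u_t=1-\sum_{t'}\varrho^{|t-t'|}$, where $t'$ runs over the sites just outside the Dirichlet ends of that block. Then $(I+lDD^\top)u=\one$ except at the endpoints of blocks. There the error is $O(l\varrho^{n^{3/4}-1})$, which is smaller than any power of $1/n$. Since $\|S_l\|\le1$, we get $\one^\top S_l\one=\one^\top u+o(1)$. Summing the geometric series and using \eqref{sand},
\begin{equation}\label{pois}
n-\one^\top S\one=\sqrt\ell\,\big(P_n+2+o_p(1)\big).
\end{equation}

For (4), equations \eqref{bhat} and \eqref{pois} give $(n/\sqrt\ell)(\widehat b-1/2)\overset{d}{\to}-(P+2)/4$. The limit is nondegenerate and not Gaussian, so $\liminf\kappa(\widehat b)>0$ by convergence of types. Variance is lower semicontinuous under weak convergence, so $\liminf s\sqrt{n/\ell}\ge1/4$. Since $\sqrt{\ell/n}\sim\sqrt k/n$, this proves (4).

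For (3) we have $\ell=n$, and $\nu$ is independent of $S$. Since $\|(I-S)\one\|^2\le n-\one^\top S\one=O_p(\sqrt n)$,
\[
\one^\top S\nu=\one^\top\nu+o_p(\sqrt n).
\]
If all $\pi_t=1$, the trace of $S_n$ equals
\[
\tau_n=\sum_{j=1}^n\Big(1+4n\sin^2\frac{j\pi}{2n+2}\Big)^{-1}=O(\sqrt n).
\]
The zeros among the $\pi_t$ change $S_n$ by a matrix of rank at most $2P_n$ and norm at most one. By \eqref{sand}, $S$ lies between $(1+\delta_n)^{-1}S_n$ and $(1-\delta_n)^{-1}S_n$. So $\tr S=\tau_n+o_p(\sqrt n)$. Since $\Var(\nu^\top S\nu\mid S)\le2\tr S$, also $\nu^\top S\nu=\tau_n+o_p(\sqrt n)$.

The denominator in \eqref{bhat} is therefore $4n(1+o_p(1))$. With $c_n=\frac12-\frac1{2\sqrt n}-\frac{3\tau_n}{4n}$,
\[
\sqrt n\,(\widehat b-c_n)=-\tfrac14\big(P_n+2\,\one^\top\nu/\sqrt n\big)+o_p(1).
\]
The two terms in parentheses are independent, which gives the stated limit. Lower semicontinuity of the variance gives $\liminf s^2\ge5/16$. \qed

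\section{Additional Results}\label{appB}

\subsection{A Berry--Esseen Bound from First and Second Differences}

The notation of this appendix is self-contained. Let $\vartheta_1,\dots,\vartheta_N$ be independent, and let $f$ be a function of them with variance $s^2>0$. For each $i$, let $f_{-i}$ be a function of $(\vartheta_l)_{l\ne i}$, and put $\Delta_i=f-f_{-i}$. A superscript $j$ means that $\vartheta_j$ is replaced by an independent copy $\vartheta_j'$. Define $M_{ji}=(\Delta_i-\Delta_i^j)\one\{i>j\}$.

\begin{lemma}\label{lemBE}
Suppose that $\|f\|_8\le\Theta$ and $\max_i\|\Delta_i\|_8\le\Theta$ for some $\Theta\ge1$. Suppose also that
\begin{equation}\label{cond}
\max_i|\Delta_i|\le1\quad\text{and}\quad\|M\|\le1
\end{equation}
outside an event of probability at most $\pi\le1$. Then
\[
\kappa(f)\le C\,\frac{\log(2+s)}{s}+CN^3\Theta^5\pi^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(f)$ and $\iota=N^3\Theta^5\pi^{1/4}$. Let $\E_j$ and $\Var_j$ be conditional on $\mathcal F_j=\sigma(\vartheta_1,\dots,\vartheta_j)$. Put
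\[
S_j=\E_jf,\qquad D_j=S_j-S_{j-1},\qquad v_j=\Var_jf,\qquad\xi_j=v_j-v_{j-1}+D_j^2 .
\]
Then $v_0=s^2$ and $v_N=0$. Since $v_{j-1}=\E_{j-1}(v_j+D_j^2)$, both $D_j$ and $\xi_j$ are martingale differences. We have the crude bounds $\|D_j\|_8\le2\Theta$, $\|\xi_j\|_2\le6\Theta^2$ and $\|M\|_8\le2N\Theta$.

\medskip
\emph{Step 1: Increments.}
We have $\E_jf_{-j}=\E_{j-1}f_{-j}$ and $\Var_jf_{-j}=\Var_{j-1}f_{-j}$. So both $|D_j|$ and $|\sqrt{v_j}-\sqrt{v_{j-1}}|$ are at most $(\E_j\Delta_j^2)^{1/2}+(\E_{j-1}\Delta_j^2)^{1/2}$. Also $\E[\Delta_j^2\one\{|\Delta_j|>1\}]\le\Theta^2\sqrt\pi$. By Markov's inequality, outside an event of probability at most $2N\Theta^2\sqrt\pi$,
\begin{equation}\label{inc}
|D_j|\le3\quad\text{and}\quad|\sqrt{v_j}-\sqrt{v_{j-1}}|\le3\qquad\text{for all }j .
\end{equation}

\emph{Step 2: A bound after stopping times.}
We claim that every stopping time $\tau\le N$ satisfies
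\begin{equation}\label{carl}
\E\sum_{j>\tau}(D_j^2+\xi_j^2)\le C\,\E v_\tau+C\iota .
\end{equation}
First, $\E\sum_{j>\tau}D_j^2=\E v_\tau$.

Next let $\mathcal G_j=\sigma(\mathcal F_j,\vartheta_j')$, and put
\[
c_j=\Cov(f,f-f^j\mid\mathcal G_j),\qquad c_j'=\Cov(f^j,f^j-f\mid\mathcal G_j).
\]
Then $v_j-v_j^j=c_j-c_j'$. By exchangeability, $c_j$ and $c_j'$ have the same law given $\mathcal F_{j-1}$. Hence $\Var_{j-1}v_j=\frac12\E_{j-1}(v_j-v_j^j)^2\le2\E_{j-1}c_j^2$, and so
\[
\E_{j-1}\xi_j^2\le4\,\E_{j-1}c_j^2+2\,\E_{j-1}D_j^4 .
\]
For $i>j$, the variable $f-f^j-M_{ji}=f_{-i}-f_{-i}^j$ does not depend on $\vartheta_i$, and $D_i$ integrates to zero over $\vartheta_i$. Therefore
\[
c_j=\E\Big[\sum_{i>j}D_i(f-f^j)\Bigm|\mathcal G_j\Big]=\E\Big[\sum_{i>j}M_{ji}D_i\Bigm|\mathcal G_j\Big].
\]
Since $\{j>\tau\}\in\mathcal F_{j-1}$, Jensen's inequality gives
\[
\E\sum_{j>\tau}\xi_j^2\le4\,\E\Big[\|M\|^2\sum_{i>\tau}D_i^2\Big]+2\,\E\sum_{j>\tau}D_j^4 .
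\]
Use \eqref{cond} in the first term and \eqref{inc} in the second. By H\"older's inequality and the crude bounds, the two exceptional events contribute at most $CN^3\Theta^4\pi^{1/2}$ and $CN^{3/2}\Theta^5\pi^{1/4}$. This proves \eqref{carl}.

\medskip
\emph{Step 3: Interpolation.}
Let $\delta\ge12$ be an absolute constant, to be chosen at the end. We may assume $s\ge\delta$, since otherwise the lemma is trivial. Fix $x\in\R$ and put
\[
\Psi(S,v)=\Phi\Big(\frac{x-S}{\sqrt{v+\delta^2}}\Big),\qquad r_j=|x-S_j|+\sqrt{v_j}+\delta .
\]
Then $\partial_v\Psi=\frac12\partial_S^2\Psi$, and $|\partial_S^l\Psi|\le C(|x-S|+\sqrt v+\delta)^{-l}$ for $1\le l\le4$. Define $\mathcal R_j$ by
\[
\Psi(S_j,v_j)-\Psi(S_{j-1},v_{j-1})=D_j\,\partial_S\Psi+\tfrac12\xi_j\,\partial_S^2\Psi+\mathcal R_j,
\]
with the derivatives evaluated at $(S_{j-1},v_{j-1})$.

Under \eqref{inc}, we have $|x-S|+\sqrt v+\delta\ge r_{j-1}/2$ on the rectangle spanned by $(S_{j-1},v_{j-1})$ and $(S_j,v_j)$. Since $v_j-v_{j-1}=\xi_j-D_j^2$, Taylor's theorem gives
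\[
|\mathcal R_j|\le Cr_{j-1}^{-3}\big(|D_j|^3+|D_j|\,|\xi_j-D_j^2|+(\xi_j-D_j^2)^2\big)\le Cr_{j-1}^{-3}(D_j^2+\xi_j^2).
\]
We always have $|\mathcal R_j|\le1+|D_j|+|\xi_j|$. So the failure of \eqref{inc} contributes at most $C\iota$ to $\sum_j\E|\mathcal R_j|$.

For $r\ge\delta$, let $\tau_r=\min\{j\ge0:r_j\le r\}\wedge N$. If $r_{j-1}\le r$, then $j>\tau_r$. Sum the increments of $\Psi$, write $r_{j-1}^{-3}=\int_\delta^\infty3r^{-4}\one\{r_{j-1}\le r\}\,dr$, and apply \eqref{carl}. This gives
\begin{equation}\label{lind}
|\E\Psi(f,0)-\Psi(\E f,s^2)|\le C\int_\delta^\infty r^{-4}\,\E v_{\tau_r}\,dr+C\iota .
\end{equation}

On $\{\tau_r<N\}$ we have $|x-S_{\tau_r}|\le r$ and $v_{\tau_r}\le r^2$. On this event, Chebyshev's inequality gives $\P(|f-x|\le3r\mid\mathcal F_{\tau_r})\ge3/4$. Hence
\[
\P(\tau_r<N)\le\tfrac43\P(|f-x|\le3r)\le C(\kappa+r/s).
\]
Since $v_N=0$, we obtain $\E v_{\tau_r}\le Cr^2(\kappa+r/s)$. Use this in \eqref{lind} for $r\le s$, and use $\E v_{\tau_r}\le s^2$ for $r>s$. Then
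\begin{equation}\label{sm}
\kappa_\delta:=\sup_x|\E\Psi(f,0)-\Psi(\E f,s^2)|\le C\Big(\frac\kappa\delta+\frac{\log(2+s)}s+\iota\Big),
\end{equation}
where $C$ does not depend on $\delta$.

\medskip
\emph{Step 4: Removing the smoothing.}
Let $H(x)=\P(f\le x)-\Phi((x-\E f)/s)$ and $G\sim\mathcal N(0,1)$. Then $\kappa=\sup|H|$ and $\kappa_\delta=\sup_x|\E H(x-\delta G)|$. For $u\ge0$ we have $H(x+u)\ge H(x)-u/s$. Hence
\[
\E H(x+2\delta-\delta G)\ge\big(H(x)-4\delta/s\big)\P(|G|\le2)-\kappa\,\P(|G|>2).
\]
The same argument, shifted to the left, applies to $-H$. Together they give $\kappa\le2\kappa_\delta+8\delta/s$. Insert \eqref{sm} and choose $\delta$ so large that $2C/\delta\le1/2$. The term in $\kappa$ can then be moved to the left side, and the lemma follows.
\end{proof}

\end{document}
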